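# A coupling proof of the diffusion limit for a Gibbs sampler based random process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Favaro, Ruggiero and Walker showed that a measure-valued chain driven by a Gibbs sampler for the Pólya urn converges, after a rescaling of time, to the neutral diffusion model, provided the type space is compact and the initial laws converge. We give a short proof by coupling the chain directly with the diffusion. The only properties of the diffusion that enter are its martingale problem and the continuity of its paths. No semigroup convergence theorem, tightness criterion or infinite particle system is needed, and the type space may be any Polish space.

**Keywords and phrases:** Dirichlet process, Gibbs sampler, Moran model, Fleming-Viot process, coupling.

**Contents**

1. Introduction
2. Coupling the chain with the diffusion

Appendix: Background on the limit process

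References

## 1. Introduction

Bayesian nonparametrics and population genetics share several of their basic objects. The law of the Dirichlet process of Ferguson [12] is the equilibrium of the neutral diffusion model, and the random scan Gibbs sampler for the urn scheme of Blackwell and MacQueen [1] is a Moran model with mutation. Favaro, Ruggiero and Walker [10] joined the two subjects by letting this sampler move the data on which a posterior Dirichlet process is based.

Their construction is as follows. Let $E$ be a Polish space, let $\mathcal P(E)$ be the set of its Borel probability measures with the weak topology, and fix $\theta>0$ and $P_0\in\mathcal P(E)$. One iteration of the *Gibbs sampler* on $E^n$ picks an index $i$ uniformly and replaces the coordinate $x_i$ by a draw from

$$\frac{\theta P_0+\sum_{j\ne i}\delta_{x_j}}{\theta+n-1}. \tag{1.1}$$

Let $\{X(k),k\ge0\}$ be this chain, with an arbitrary initial law, and set

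$$Q_n(k)=\alpha_n\sum_{i=1}^nW_i\,\delta_{X_i(k)}+(1-\alpha_n)H_n. \tag{1.2}$$

Here $\alpha_n\sim\mathrm{Beta}(n,\theta)$, $W\sim\mathrm{Dirichlet}(1,\dots,1)$, and $H_n$ is a Dirichlet process with parameter $\theta P_0$. These three are independent of each other and of $X$. Each may be held fixed or redrawn at every iteration, as $W$ is in [10]. The main result of [10], Theorem 2.3 there, says that if $E$ is compact and the initial laws converge, then $Q_n(\cdot)$ converges in distribution to the neutral diffusion model. The time scale, specified in its proof, is

$$\lambda_n=n(\theta+n-1)/2$$

iterations per unit time.

The proof in [10] computes the generator on test functions built by weighted sampling without replacement and passes to the limit. It then appeals to the approximation theory of Feller semigroups and processes in Ethier and Kurtz [7], where tightness is dealt with. The same theory underlies the recent limit theorems of Féray and Rivera-Lopez [11] for intertwined chains and of González Casanova et al. [13] for chains with a moment dual. For the unweighted Moran model, a pathwise alternative is the lookdown construction of Donnelly and Kurtz [4, 5]. There one builds an infinite particle system, proves that it stays exchangeable, and identifies both its finite empirical measures and its de Finetti measure.

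The proof below needs neither theory. By the very form of the generator, a sample of size $n$ from the diffusion evolves in law as the Gibbs sampler run at rate $\lambda_n$. One can therefore arrange that the sampler *is* a sample from the diffusion at every point of a time grid. We take the grid so fine that, with high probability, it misses no iteration. Nothing is then left to estimate between grid points, and a union bound gives uniform closeness of the paths. The convergence of the Moran model is proved along the way rather than assumed.

The ingredients have known sources. The sampling identity is the moment duality of Dawson and Hochberg [2], and Favaro et al. [9] also derive a particle process from the diffusion. The passage from such an identity to a coupling follows Diaconis and Fill [3]; see also Rogers and Pitman [15]. Driving two Moran models by the same events is standard, as in Greven et al. [14]. The closest argument is that of Donnelly and Kurtz [5], who also obtain uniform convergence from deviation bounds for a conditionally independent sample. Our contribution is to replace their particle system by a coupling on a single fine grid.

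Section 2 contains three lemmas and the theorem. The neutral diffusion model is defined in the Appendix.

## 2. Coupling the chain with the diffusion

Write $\langle f,\mu\rangle=\int f\,d\mu$, and $L(x)=n^{-1}\sum_i\delta_{x_i}$ for $x\in E^n$. An *$n$-sample* from $\mu$ is a vector with the product law $\mu^n$.

Give $E$ a compatible totally bounded metric $d\le1$ (Dudley [6], Theorem 2.8.2). Let $\mathcal F$ be the set of 1-Lipschitz functions $f:E\to[0,1]$. The Wasserstein distance

$$\rho(\mu,\mu')=\sup_{f\in\mathcal F}|\langle f,\mu\rangle-\langle f,\mu'\rangle|$$

metrizes the weak topology, and it equals the infimum of the mean of $d$ over all couplings of $\mu$ and $\mu'$ ([6], Theorems 11.3.3 and 11.8.2). Since doubly stochastic matrices are mixtures of permutation matrices,

$$\rho(L(x),L(y))=\min_\pi\frac1n\sum_{i=1}^nd(x_i,y_{\pi(i)}), \tag{2.1}$$

where $\pi$ runs over permutations.

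The first lemma is a law of large numbers with an error small enough for union bounds.

**Lemma 2.1.** *Let $\varepsilon>0$ and let $V$ be an $n$-sample from $\mu$. Then, uniformly in $\mu$ and $k$,*

$$\mathbb P\{\rho(L(V),\mu)>\varepsilon\}=O(n^{-6}),\qquad \mathbb P\{\rho(Q_n(k),L(X(k)))>\varepsilon\}=O(n^{-6}).$$

*Proof.* By the Arzelà-Ascoli theorem $\mathcal F$ is totally bounded in the supremum norm, so it suffices to treat a single $f\in\mathcal F$.

Let $\xi_1,\dots,\xi_n$ be independent and centred, with twelfth moments bounded by a constant. In the expansion of $\mathbb E(\sum_i\xi_i)^{12}$, a term vanishes if some index occurs exactly once. This leaves $O(n^6)$ bounded terms, so Markov's inequality gives

$$\mathbb P\Big\{\Big|\frac1n\sum_i\xi_i\Big|>\varepsilon\Big\}=O(n^{-6}). \tag{2.2}$$

Taking $\xi_i=f(V_i)-\langle f,\mu\rangle$ proves the first claim.

For the second, condition on $X(k)=x$ and write $W_i=G_i/\sum_jG_j$ with independent standard exponential $G_i$. Since $0\le f\le1$,

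$$|\langle f,Q_n(k)\rangle-\langle f,L(x)\rangle|\le(1-\alpha_n)+\Big|\frac1n\sum_i(G_i-1)\Big|+\Big|\frac1n\sum_i(G_i-1)f(x_i)\Big|.$$

Apply (2.2) to the last two terms. For the first, use Markov's inequality and $\mathbb E(1-\alpha_n)^6=\prod_{j=0}^5\frac{\theta+j}{\theta+n+j}=O(n^{-6})$. □

The second lemma allows us to change the initial state of the sampler.

**Lemma 2.2.** *Gibbs samplers $X$ and $Y$ started at $x$ and $y$ can be coupled, measurably in $(x,y)$, so that for all $\varepsilon>0$*

$$\mathbb P\Big\{\sup_{k\ge0}\rho(L(X(k)),L(Y(k)))>\varepsilon\Big\}\le\frac{\rho(L(x),L(y))}{\varepsilon}.$$

*Proof.* The dynamics do not depend on the labels, so we may relabel $Y$ by the first permutation attaining the minimum in (2.1). At each iteration update the same index $i$ in both chains, using either the same draw from $P_0$ or the same parent index $j$. Then $D_k=n^{-1}\sum_id(X_i(k),Y_i(k))$ satisfies

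$$\mathbb E[D_{k+1}-D_k\mid\text{past}]=\frac1n\Big(\frac{n-1}{\theta+n-1}-1\Big)D_k\le0.$$

By (2.1), $D_k\ge\rho(L(X(k)),L(Y(k)))$, with equality at $k=0$. The maximal inequality for nonnegative supermartingales gives the claim. □

We now bring in the neutral diffusion model $S$, with initial law $\nu$. If the iterations of the sampler occur at the jumps of an independent Poisson process of rate $\lambda_n$, its generator is

$$A_nf(x)=\frac12\sum_{i=1}^n\int\big[f(\eta_i(x|z))-f(x)\big]\Big(\theta P_0+\sum_{j\ne i}\delta_{x_j}\Big)(dz), \tag{2.3}$$

where $\eta_i(x|z)$ is $x$ with $z$ in place of $x_i$. This is a bounded operator on the space $C_b(E^n)$ of bounded continuous functions. By definition (see the Appendix), $S$ has continuous paths and

$$\langle f,S(t)^n\rangle-\int_0^t\langle A_nf,S(s)^n\rangle\,ds\quad\text{is a martingale for all }f\in C_b(E^n). \tag{2.4}$$

**Lemma 2.3.** *Let $\tilde Y$ be the jump process with generator $A_n$ and initial law $\int\mu^n\,\nu(d\mu)$, and let $h>0$. On an enlarged probability space there is a copy $S_n$ of $S$ such that, for each $t\in\{0,h,2h,\dots\}$, the conditional law of $\tilde Y(t)$ given $S_n(t)$ is $S_n(t)^n$.*

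*Proof.* Write $S_I$ for the path of $S$ on an interval $I$. For an event $B$ determined by $S_{[0,t]}$, put $u_s(f)=\mathbb E[1_B\langle f,S(t+s)^n\rangle]$. By (2.4), $u_s(f)=u_0(f)+\int_0^su_r(A_nf)\,dr$. Since $A_n$ is bounded, iterating this equation gives $u_h(f)=u_0(e^{hA_n}f)$. Hence, if $V_t$ denotes an $n$-sample from $S(t)$, drawn conditionally on the whole path of $S$,

$$\mathbb E[f(V_{t+h})\mid S_{[0,t]}]=\langle e^{hA_n}f,S(t)^n\rangle. \tag{2.5}$$

We construct the copy, called $S'$ in this proof, one grid interval at a time. At each grid point $t$ we require

$$(S'_{[0,t]},\tilde Y(t))\overset d=(S_{[0,t]},V_t), \tag{2.6}$$

with $S'_{[0,t]}$ a function of $\tilde Y_{[0,t]}$ and of auxiliary variables independent of $\tilde Y$. This clearly proves the lemma. All spaces involved are Polish, so regular conditional laws exist.

Since $\tilde Y(0)\overset d=V_0$, we start by drawing $S'(0)$ from the conditional law of $S(0)$ given $V_0$, evaluated at $\tilde Y(0)$. Suppose the construction has reached $t$. The Markov property of $\tilde Y$ and (2.6) give

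$$\mathbb E[f(\tilde Y(t+h))\mid S'_{[0,t]}]=\mathbb E[e^{hA_n}f(\tilde Y(t))\mid S'_{[0,t]}]=\langle e^{hA_n}f,S'(t)^n\rangle.$$

Comparison with (2.5) shows that

$$(S'_{[0,t]},\tilde Y(t+h))\overset d=(S_{[0,t]},V_{t+h}).$$

Draw $S'_{[t,t+h]}$ from the conditional law of $S_{[t,t+h]}$ given the pair on the right, evaluated at the pair on the left. Then (2.6) holds at $t+h$. □

The three lemmas combine through the triangle inequality.

**Theorem 2.4.** *Let $E$ be Polish, let $Q_n(\cdot)$ be as in (1.2), and let $S$ be a neutral diffusion model with the same $\theta$ and $P_0$ and with initial law $\nu$. Assume that the law of $Q_n(0)$ converges weakly to $\nu$. Then each $Q_n(\cdot)$ can be coupled with a copy $S_n$ of $S$ so that, for every $T>0$,*

$$\max_{0\le k\le Tn^2}\rho\big(Q_n(k),S_n(2k/n^2)\big)\longrightarrow0\quad\text{in probability}. \tag{2.7}$$

*Consequently, for $r_n=\lambda_n$ or any other sequence $r_n\sim n^2/2$:*

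*(i) the process equal to $Q_n(k)$ at time $k/r_n$, and linear in between, converges in distribution to $S$ in $C_{\mathcal P(E)}[0,\infty)$;*

*(ii) $Q_n(\lfloor r_n\,\cdot\rfloor)$ and $Q_n(N_n(\cdot))$, where $N_n$ is an independent Poisson process of rate $r_n$, converge in distribution to $S$ in $D_{\mathcal P(E)}[0,\infty)$.*

*Proof.* By Lemma 2.1 the law of $L(X(0))$ also converges to $\nu$. By Skorokhod's representation theorem we may couple $X(0)$ with a random measure $\mu$ of law $\nu$ so that $\rho(L(X(0)),\mu)\to0$ in probability. Let $Y(0)$ be an $n$-sample from $\mu$. Lemma 2.1 and the bound $\rho\le1$ give

$$\mathbb E\,\rho(L(X(0)),L(Y(0)))\to0. \tag{2.8}$$

Run $X$ and $Y$ as in Lemma 2.2. Let $N$ be an independent Poisson process of rate $\lambda_n$, and obtain $S_n$ from Lemma 2.3 with $\tilde Y(t)=Y(N(t))$ and $h=n^{-5}$.

Let $\tau_k$ be the $k$th jump time of $N$, with $\tau_0=0$, and let $t_k$ be the first grid point with $t_k\ge\tau_k$. Below, $k$ ranges over $0\le k\le Tn^2$. The probability that some gap $\tau_{k+1}-\tau_k$ is at most $h$ is bounded by $(Tn^2+1)\lambda_nh=O(1/n)$. Therefore

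$$\mathbb P\{Y(k)=\tilde Y(t_k)\text{ for all }k\}\to1. \tag{2.9}$$

The gaps are independent, with mean $1/\lambda_n\sim2/n^2$ and variance $1/\lambda_n^2$, so Kolmogorov's inequality gives

$$\max_k|t_k-2k/n^2|\to0\quad\text{in probability}. \tag{2.10}$$

Now

$$\begin{aligned}\rho(Q_n(k),S_n(2k/n^2))\le{}&\rho(Q_n(k),L(X(k)))+\rho(L(X(k)),L(Y(k)))\\&+\rho(L(Y(k)),S_n(t_k))+\rho(S_n(t_k),S_n(2k/n^2)),\end{aligned}$$

and the maximum over $k$ of each term tends to zero in probability.

- For the first term, apply Lemma 2.1 and a union bound over $O(n^2)$ iterations.
- For the second, apply Lemma 2.2 and (2.8).
- For the third, (2.9) and (2.10) reduce the claim to the maximum of $\rho(L(\tilde Y(t)),S_n(t))$ over the $O(n^5)$ grid points $t\le2T+1$. Lemmas 2.3 and 2.1 show that it exceeds $\varepsilon$ with probability $O(n^5\cdot n^{-6})$.
- For the fourth, use (2.10) and the uniform continuity of $S_n$ on $[0,2T+1]$, noting that the law of $S_n$ does not depend on $n$.

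This proves (2.7).

Finally, let $c_n(t)$ be any of $\lfloor r_nt\rfloor$, $\lceil r_nt\rceil$ and $N_n(t)$. In each case $\sup_{t\le T}|2c_n(t)/n^2-t|\to0$ in probability. By (2.7) and the continuity of $S_n$,

$$\sup_{t\le T}\rho(Q_n(c_n(t)),S_n(t))\to0\quad\text{in probability}.$$

The same holds for the linear interpolation, because $\rho$ is convex in each argument. Since every $S_n$ has the law of $S$, (i) and (ii) follow. □

Theorem 2.3 of [10] is phrased in terms of keeping one iteration in every $n^2$, and its proof interprets this as the Poisson embedding in (ii) with $r_n=\lambda_n$. Part (i) gives its conclusion in the space of continuous paths. For the literal subsequence, (2.7) shows that $\{Q_n(jn^2),j\ge0\}$ converges in distribution to $\{S(2j),j\ge0\}$.

## Appendix: Background on the limit process

The neutral diffusion model is the Fleming-Viot process with parent-independent mutation operator

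$$Bg(x)=\frac\theta2\int[g(z)-g(x)]\,P_0(dz);$$

see Ethier and Kurtz [8]. For $m\ge1$ and $f\in C_b(E^m)$, its generator acts on $\varphi_f(\mu)=\langle f,\mu^m\rangle$ by

$$\mathbb A\varphi_f(\mu)=\sum_{i=1}^m\langle B_if,\mu^m\rangle+\frac12\sum_{1\le j\ne i\le m}\langle\Phi_{ji}f-f,\mu^m\rangle, \tag{A.1}$$

where $B_i$ is $B$ acting on the $i$th variable and $\Phi_{ji}f(x)=f(\eta_i(x|x_j))$. A neutral diffusion model with initial law $\nu$ is a process $S$ with continuous paths in $\mathcal P(E)$ such that $S(0)\sim\nu$ and

$$\varphi_f(S(t))-\int_0^t\mathbb A\varphi_f(S(s))\,ds$$

is a martingale in the filtration of $S$ for every such $f$. Comparing (A.1) with (2.3) term by term gives $\mathbb A\varphi_f(\mu)=\langle A_mf,\mu^m\rangle$, so the case $m=n$ is exactly (2.4). The usual assumption that $P_0$ has no atoms is not needed.
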